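# When the raters are a sample: sharp pool sizes for risk-controlled confirmation under expert disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk certificate for a medical recognizer is calibrated on the votes of a small pool of raters, but it is read as a statement about experts in general. More videos cannot close this gap, because they all share the same raters. We determine how many raters close it, with no model for how one rater's votes are related across videos. For majority panels, we prove that the risk measured in the pool is most variable, in convex order, when all videos are identical. This gives a finite-sample binomial $p$-value with one trial per rater, sharp within a factor $e$. The same comparison yields a second accuracy paradox: when raters differ only in strictness, the most accurate recognizer is the one whose measured risk depends most on who was recruited. We then find the minimax pool size for risk level $\alpha$ and confidence $1-\delta$, exactly to first order as $\delta\to0$ and up to universal constants in all parameters. Three-rater panels need of order $\alpha^{-1/2}\log(1/\delta)$ raters, whereas general U-statistic bounds ask for $\alpha^{-1}\log(1/\delta)$. The best panel size needs $\log^2(1/\alpha)\log(1/\delta)$ raters, or $\log^2(1/\alpha)\log(1/(\alpha\delta))$ if the recognizer was trained on the same pool. For an arbitrary fixed reference standard the order is $\alpha^{-\theta}\log(1/\delta)$, where $\theta$ is the smallest power that makes the rejection probability Lipschitz.

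**Keywords:** rater disagreement; reference standard; risk control; U-statistics; convex order; minimax sample size

## 1. Introduction

Before clipping in a laparoscopic cholecystectomy, the surgeon should establish the critical view of safety (CVS). Whether a video shows it is a matter of expert judgement. In the SAGES CVS Challenge, each of 1,000 videos was judged by three raters from a pool of twenty (Alapatt et al., 2026). An automated check is trained on these judgements and then calibrated against them.

Xiang, Yu and Xu (2026) studied what such a calibration guarantees. They proved that a limit on the average false-confirmation rate pushes errors onto the videos where the panel splits, most strongly for the ideal recognizer. They certified that stratum separately and showed that it needs about $\log(1/\delta)/\alpha$ calibration videos. Their stated standard is audit by an independent expert panel. Their theory, however, draws that panel from the same twenty people, and they name shared raters as one reason why their guarantee does not cover the deployed system.

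A future audit will use other experts. A pool that happens to be lenient makes every video look safer at once, and a recognizer trained on its votes can also learn the particular videos on which it is lenient. Neither effect averages out over videos.

We therefore ask how many raters a certificate needs in order to hold for panels of new raters. Our contributions are:

1. **An exact comparison theorem** (Section 4.1). We identify the population that makes the measured risk most variable (Theorem 1). It follows that accuracy makes a certificate more dependent on its raters (Theorem 2).
2. **The minimax pool size** (Sections 4.2 and 4.3). For majority panels we prove matching bounds in the risk level, confidence, margin and panel size, with and without training on the calibration raters (Theorem 3). For every other reference standard we determine the exponent of $1/\alpha$ (Theorem 4).
3. **Certificates for new raters** (Section 5). They are valid in finite samples and need no rater identities. One of them extends certified confirmation to new panels, including its disputed, vendor and country groups and the per-criterion reference used in SAGES.

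## 2. Related work

**Risk control.** Risk-controlling prediction and Learn-then-Test treat calibration cases as independent (Bates et al., 2021; Angelopoulos et al., 2025). Recent work determines how many cases certification requires (arXiv:2612.26192). Work on majority outcomes from few votes gives each item its own independent votes (Lee and Valiant, 2021; arXiv:2612.48663). Here the independent unit is the rater, who votes on many items.

**Readers as random effects.** Multi-reader studies estimate the variance due to reader sampling (Dorfman et al., 1992; Gallas, 2006), and Owen (2007) analyses a bootstrap for crossed data. These methods give approximate intervals. Geva et al. (2019) found that models learn annotator-specific behaviour and recommended disjoint training and test annotators. Theorem 3 gives the worst-case price of not following that advice.

**Concentration inequalities.** The risk measured in a pool of $J$ raters with panels of size $m$ is a U-statistic of degree $m$. Hoeffding's (1963) bound treats it as $\lfloor J/m\rfloor$ observations. Bernstein-type refinements (Arcones, 1995; Peel et al., 2010) keep a term of order $1/J$, so they also require $J$ of order $1/\alpha$. For $m=1$, our extremal inequality and $p$-value reduce to those of Hoeffding (1963) and Bentkus (2004).

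**Borrowed ideas.** The first step of our comparison is the classical extremality of comonotone variables (Meilijson and Nádas, 1979). A close precedent is the sharp asymptotic variance bound of Lopes (2020) for the error of a large randomized ensemble. Our bounds for pool-trained rules average per-video deviations as in PAC-Bayesian analysis and Occam's hammer (McAllester, 1999; Blanchard and Fleuret, 2007), with videos in the role of hypotheses. To our knowledge, the finite-sample comparison for $m>1$ and the pool-size laws are new.

## 3. Problem formulation

**Videos and raters.** Videos $X$ have law $\mu$. Write $\xi(x,\omega)=1$ if expert $\omega$ rejects video $x$, that is, judges CVS not achieved, and $\xi(x,\omega)=0$ otherwise. The function $\xi$ is jointly measurable and otherwise arbitrary. A *population* consists of $\mu$, $\xi$ and a law of experts.

**Assumption 1 (sampled pool).** The raters $\omega_1,\dots,\omega_J$ are independent draws from the law of experts, independent of the videos.

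Let $u(x)=\mathbb E\,\xi(x,\omega)$ be the share of experts who reject $x$, and let $K(x)=\sum_j\xi(x,\omega_j)$. Each $K(x)$ is $\mathrm{Bin}(J,u(x))$, but the counts of different videos can be strongly dependent.

**Panels and risks.** A panel has $m=2h+1\le J$ members and rejects if at least $s=h+1$ of them do. A new panel rejects with probability $g(u(x))$, and a panel drawn uniformly from the pool rejects with probability $\hat g(K(x))$, where
$$
g(u)=\mathbb P(\mathrm{Bin}(m,u)\ge s),\qquad \hat g(k)=\mathbb P(\mathrm{Hypergeometric}(J,k,m)\ge s).
$$
A rule $\phi$ confirms $x$ when $\phi(x)=1$. Any randomization is treated as a coordinate of the video. The *fresh-panel risk* and the *in-pool risk* are
$$
R(\phi)=\int\phi\,g(u)\,d\mu,\qquad \hat R(\phi)=\int\phi\,\hat g(K)\,d\mu .
$$
Both are joint probabilities of confirmation and rejection; conditional rates are treated in Section 5. Unlimited calibration videos reveal $\hat R$, but not $R$.

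**Pool size.** The raters are *held out* if $\phi$ does not depend on them. They are *shared* if $\phi$ may depend on them arbitrarily. A *certifier* sees the exact joint law, over videos, of the decision and the $J$ identified votes. For $r<\alpha$, we require for every population and every permitted rule that
$$
\mathbb P(\text{certify},\ R\ge\alpha)\le\delta,\qquad \mathbb P(\text{do not certify},\ R\le r)\le\tfrac14 .
$$
Let $J_{\rm held}\le J_{\rm shared}$ be the smallest pool sizes for which such a certifier exists in the two settings. Lower bounds on them apply even with unlimited videos, each rated by everyone.

**Notation.** Throughout, $\delta\le1/4$, $u_\alpha=g^{-1}(\alpha)$, and $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. We write $Y\le_{\rm cx}Y'$ if $\mathbb E\Psi(Y)\le\mathbb E\Psi(Y')$ for every convex $\Psi$. Equivalently, the means agree and $\mathbb E(Y-z)_+\le\mathbb E(Y'-z)_+$ for all $z$.

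## 4. Theory

All proofs are in Appendix A.

### 4.1 Two theorems on dependence on the pool

Call a population *nested* if raters differ only in strictness: rater $j$ rejects $x$ exactly when $U_j\le u(x)$, with $U_j$ uniform on $[0,1]$. The *profile* of a rule is the random variable $Z=\phi(X)g(u(X))$, whose mean is $R$.

**Theorem 1 (identical videos are the worst case).** *Take two populations, each with a fixed rule, with profiles $Z,Z'$ and in-pool risks $\hat R,\hat R'$. If the second population is nested, then*
$$
Z'\le_{\rm cx}Z\quad\Longrightarrow\quad \hat R\le_{\rm cx}\hat R'.
$$
*In particular, for every population, every fixed rule and every $J\ge m$,*
$$
\hat R\ \le_{\rm cx}\ \hat g\bigl(\mathrm{Bin}(J,g^{-1}(R))\bigr). \tag{1}
$$
*Equality in law holds when all videos are identical and confirmed.*

The order reverses: the more evenly the risk is spread over videos, the more its measurement varies over pools. The proof first makes the raters nested. A panel then acts through its median strictness, and conditioning on that median turns a convex function of $\hat R$ into a concave function of $Z$.

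The *ideal recognizer* $\phi^\star$ confirms the videos with the smallest $u(x)$. By the Neyman–Pearson lemma it has the highest sensitivity at a given risk.

**Theorem 2 (more accurate, more dependent on the pool).** *Fix a nested population and a level $0<\alpha<\mathbb E\,g(u(X))$.*

*(i) If $\phi$ is a fixed rule and $R(\phi)=R(\phi^\star)=\alpha$, then $\hat R(\phi)\le_{\rm cx}\hat R(\phi^\star)$.*

*(ii) Let $\phi_\sigma$ confirm when $\eta(u(X))+\sigma N\le\tau_\sigma$, where $\eta$ is strictly increasing, $N$ is independent standard normal noise, and $\tau_\sigma$ makes $R(\phi_\sigma)=\alpha$. Then $\hat R(\phi_\sigma)$ increases in convex order as $\sigma$ decreases.*

Xiang, Yu and Xu showed that such recognizers make more disputed errors as their noise falls. Theorem 2 shows that their average error also becomes harder to measure. Both the variance of $\hat R$ and its expected shortfall below any level are largest for the ideal recognizer.

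### 4.2 The number of raters

We begin with the most favourable data.

**Lemma 1 (minimum pool size).** *With held-out raters, certifying whenever $K(x)\le k$ for almost all confirmed videos has error at most $\delta$ in every population if and only if $\mathbb P(\mathrm{Bin}(J,u_\alpha)\le k)\le\delta$.*

**Table 1.** Minimum sizes for $m=3$ and $\delta=0.1$ when no false confirmation is seen.

| Requirement | $\alpha=0.10$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|
| Videos (Xiang, Yu and Xu, Lemma 1) | 22 | 45 | 230 |
| Raters, by Hoeffding's U-statistic bound | 66 | 135 | 690 |
| Raters, if no panel in the pool rejects ($k=1$) | 19 | 28 | 65 |
| Raters, if no rater objects ($k=0$) | 11 | 16 | 38 |

The next result covers rules that do make errors, including rules trained on the pool.

**Theorem 3 (minimax pool size).**

*(i) Fix $m$ and $0\le r<\alpha<1$. As $\delta\to0$,*
$$
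J_{\rm held}\sim J_{\rm shared}\sim\frac{\log(1/\delta)}{\mathrm{kl}(u_r\,\|\,u_\alpha)} .
$$

*(ii) Let $\alpha\le1/4$ and $r=(1-\gamma)\alpha$ with $0<\gamma\le1/2$. Put $M=\min\{s,\log(1/\alpha)\}$. For every odd $m$, up to universal constants,*
$$
J_{\rm held}\asymp\frac{sM\,\alpha^{-1/s}}{\gamma^2}\,\log\frac1\delta,\qquad
J_{\rm shared}\asymp\frac{sM\,\alpha^{-1/s}}{\gamma^2}\Bigl(M+\log\frac1\delta\Bigr).
$$

*Every upper bound is attained by comparing $\hat R$ with a fixed threshold.*

By part (i), the problem is asymptotically as hard as telling a coin of bias $u_r$ from one of bias $u_\alpha$, with one toss per rater. Rater identities and individual votes do not improve this worst case. Part (ii) shows that training on the pool multiplies the requirement by a factor of order $1+M/\log(1/\delta)$, which is bounded for three-rater panels.

**Corollary 1 (the best panel size).** *For $r=\alpha/2$ and $\alpha\le1/4$,*
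$$
\min_m J_{\rm held}\asymp\log^2\frac1\alpha\,\log\frac1\delta,\qquad
\min_m J_{\rm shared}\asymp\log^2\frac1\alpha\,\log\frac1{\alpha\delta}.
$$
*Both orders are attained at $m\asymp\log(1/\alpha)$.*

Two effects compete. Small panels can be swayed by rare strict experts, whom the pool may miss. Large panels magnify small errors in the share $u(x)$. At the best size the number of raters is polylogarithmic in $1/\alpha$, although the number of videos remains of order $\log(1/\delta)/\alpha$.

### 4.3 Arbitrary reference standards

SAGES uses a separate majority for each of three criteria. To cover this and other standards, let each rater return a *ballot* from a finite set $\mathcal B$, and allow any $m$. A reference standard is a non-empty, permutation-invariant set $\mathcal E\subset\mathcal B^m$ of rejecting panels. We assume that at least one unanimous panel is not rejecting. A video with ballot law $p$ is rejected with probability
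$$
g(p)=\sum_{(b_1,\dots,b_m)\in\mathcal E}p_{b_1}\cdots p_{b_m}.
$$
For a stratum $\mathcal D\subset\mathcal E$, such as the disputed panels, let $R_{\mathcal D}(\phi)$ and $\hat R_{\mathcal D}(\phi)$ be the fresh-panel and in-pool probabilities of confirming and having a panel in $\mathcal D$.

Call $y\in[0,\infty)^{\mathcal B}$ *admissible* if $\min_b y_b=0$ and $y_{b_1}+\dots+y_{b_m}\ge1$ on all of $\mathcal E$. Define the *pool exponent* $\theta$ by
$$
1-\theta=\min\bigl\{y_{b_2}+\dots+y_{b_m}:\ (b_1,\dots,b_m)\in\mathcal E,\ y\text{ admissible}\bigr\}. \tag{2}
$$
This is a minimum over finitely many linear programs.

**Theorem 4 (the pool exponent).** *The number $\theta\in[1/m,1]$ is the smallest positive exponent for which $g^\theta$ is Lipschitz on the simplex. Moreover:*

*(i) For each $\epsilon>0$ there is $C=C(\mathcal B,\mathcal E,\epsilon)$ such that, in every population, with probability at least $1-\delta$,*
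$$
|\hat R_{\mathcal D}(\phi)-R_{\mathcal D}(\phi)|\le\epsilon R_{\mathcal E}(\phi)+C\Bigl(\frac{\log(1/\delta)}J\Bigr)^{1/\theta}
$$
*simultaneously for all rules $\phi$ and all $\mathcal D\subset\mathcal E$.*

*(ii) For $r=\alpha/2$ and all sufficiently small $\alpha$, $J_{\rm held}\asymp J_{\rm shared}\asymp\alpha^{-\theta}\log(1/\delta)$, with constants depending only on $\mathcal B$ and $\mathcal E$.*

**Remark 1 (examples).**

- *Per-criterion majority has $\theta=1/s$, for any number of criteria.* Let $v$ be the probability that a ballot fails some criterion. Rejection needs at least $s$ such ballots, and $s$ identical ones suffice. Hence $g\asymp v^s$ and $|\nabla g|\le Cv^{s-1}$.
- *A veto has $\theta=1$.* So no bound valid for all bounded kernels can improve on the order $1/\alpha$.
- *Finer ballots can require more raters.* If three raters give 0, 1 or 2 penalty points and a total of at least 3 rejects, then (2) gives $\theta=2/3$.
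- *The disputed event alone has $\theta=1/h$ for $m\ge3$,* since its probability is $\binom ms u^s(1-u)^h$. For three raters this is $\theta=1$: a rare lenient expert makes clearly insufficient videos disputed. Controlling the overall risk as well restores the exponent $1/2$ (Corollary 2).

## 5. Method

### 5.1 Held-out raters

For majority panels, Theorem 1 gives a $p$-value in closed form.

**Proposition 1 (one trial per rater).** *Let $0<\alpha\le1/2$ and $F(k)=\mathbb P(\mathrm{Bin}(J,u_\alpha)\le k)$. If $k\ge h$ and $eF(k)<1/2$, then for every population and every fixed rule with $R\ge\alpha$,*
$$
\mathbb P\bigl(\hat R\le\hat g(k)\bigr)\le e\,F(k).
$$
*Identical videos give probability $F(k)$.*

Suppose that each of $n$ independent calibration videos is labelled by its own uniformly drawn panel. Given the pool, the number of false confirmations is $\mathrm{Bin}(n,\hat R)$. The certificate has three steps:

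1. Compute the upper Clopper–Pearson bound $\bar R$ for $\hat R$ at error level $\delta'$.
2. Find the least $k\ge h$ with $\hat g(k)\ge\bar R$.
3. Certify if $eF(k)\le\delta$.

By Proposition 1 and a union bound, the error is at most $\delta+\delta'$.

### 5.2 Shared raters

For a stratum $\mathcal D$ and ballot law $p$, let $d(p)$ be the probability that a fresh panel lies in $\mathcal D$. Let $\hat d$ be the corresponding in-pool probability, a function of $J$ independent ballots with law $p$. Write $\mathrm{ES}_\delta(Y)$ for the mean of the upper $\delta$-tail of $Y$.

**Proposition 2 (a computable allowance).** *For any $c>0$, with probability at least $1-\delta$, all rules satisfy*
$$
R_{\mathcal D}(\phi)\le c\,\hat R_{\mathcal D}(\phi)+\sup_p\mathrm{ES}_\delta\bigl((d(p)-c\hat d)_+\bigr).
$$
*The same holds with the fresh-panel and in-pool quantities exchanged.*

For binary votes, the allowance is a one-dimensional maximization of a binomial sum. The first bound controls the numerator of a conditional rate, and the second controls its denominator.

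A *group* is a stratum $\mathcal D\subset\mathcal E$ together with a set $G$ of videos, such as those from one vendor. Its prevalence is $R_{\mathcal D}(\mathbf 1_G)$. Its false-confirmation rate is $R_{\mathcal D}(\phi\mathbf 1_G)/R_{\mathcal D}(\mathbf 1_G)$. The in-pool versions use $\hat R_{\mathcal D}$.

**Corollary 2 (certified confirmation transfers).** *Use the per-criterion majority of $m=2s-1$ raters, and fix $\gamma,\pi\in(0,1]$. There is a constant $C$, depending only on $m$, $\gamma$, $\pi$ and the number of criteria, with the following property. If $J\ge C\alpha^{-1/s}\log(1/\delta)$, then with probability at least $1-\delta$, for every rule whose overall in-pool false-confirmation rate is at most $\alpha$, every group with in-pool prevalence at least $\pi$ and in-pool rate at most $\alpha$ has fresh-panel rate at most $(1+\gamma)\alpha$.*

Given the pool, Theorem 3 of Xiang, Yu and Xu certifies these in-pool rates, provided that the calibration videos and their panels are drawn independently and are not used for training. The two guarantees combine by a union bound. The recognizer may have been trained on the same raters.

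## 6. Discussion

**What twenty raters can support.** Take $J=20$, $m=3$ and $\delta=0.1$. Even if nobody objects to any confirmed video, Lemma 1 does not allow the claim that new panels reject fewer than 3.2% of confirmations. Once errors are seen, the gap is larger. Suppose that the same 45% of experts would reject every confirmed video. New panels then reject 42.5% of confirmations, yet with probability 0.13 the in-pool figure is at most 20.2%. For scale, Xiang, Yu and Xu observed 8 false confirmations among 38 for their primary scorer in development. This example is a worst case and does not estimate the heterogeneity of the SAGES raters.

**Implications for datasets.** Videos and raters are separate requirements, and neither replaces the other. With small panels, reserving raters for testing improves the worst-case pool size by at most a constant factor. The reference standard matters more, because it sets the exponent.

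**Limitations.** Assumption 1 treats raters as a random sample, so the conclusions concern the population from which they were recruited. The pool sizes are minimax; identified raters who are visibly alike may allow a tighter certificate. The lower bound for shared raters concerns certifiers that see decisions and votes, rather than the recognizer's internals. The constants in Theorems 3(ii) and 4 are not optimized, so Propositions 1 and 2 should be used for numerical work. Corollary 1 compares different reference standards, each against its own risk. We do not treat premature confirmation, clustering by centre or cross-fitting, and we analyse no new data.

## 7. Conclusion

A certificate calibrated on shared raters can be extended to new raters without modelling their disagreement. For majority panels, identical videos are the exact worst case, and the required pool size follows a sharp law in the risk level, confidence, margin and panel size. For other reference standards, one computable exponent determines its order. A certificate should report its number of raters alongside its number of cases.

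## Appendix A. Proofs

### Proof of Theorem 1

Set all votes on unconfirmed videos to zero. This changes neither $Z$ nor $\hat R$, and it preserves nesting. We may therefore take $\phi\equiv1$.

*Step 1: making the raters nested.* Let $U_1,\dots,U_J$ be independent uniforms, independent of the pool. We replace the vote function $\xi_j$ of rater $j$ by $\mathbf 1\{U_j\le u(\cdot)\}$, one rater at a time.

Condition on the other $J-1$ vote functions. Since $\hat g$ is non-decreasing, $\hat R=a+\int w\,\xi_j\,d\mu$ for a constant $a$ and a function $w\ge0$. Fix $z$, let $A=\{\int w\xi_j\,d\mu>z\}$, and put $p=\mathbb P(A)$. Then
$$
\begin{aligned}
\mathbb E\Bigl(\int w\xi_j\,d\mu-z\Bigr)_+
&=\int w(x)\,\mathbb P(\xi_j(x)=1,\,A)\,d\mu-zp\\
&\le\int w\min(u,p)\,d\mu-zp\\
&=\mathbb E\Bigl[\Bigl(\int w\,\mathbf 1\{U_j\le u\}\,d\mu-z\Bigr)\mathbf 1\{U_j\le p\}\Bigr].
\end{aligned}
$$
The last expression is at most the expected positive part of the bracket. The mean is unchanged, so each replacement increases $\hat R$ in convex order. We may thus assume that both populations are nested and use the same $U_j$.

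*Step 2: comparing profiles.* A panel $I$ rejects $x$ exactly when the median $U_I$ of $(U_j)_{j\in I}$ is at most $u(x)$. With $S(v)=\mu\{u\ge v\}$,
$$
\hat R=\binom Jm^{-1}\sum_{|I|=m}S(U_I),
$$
and likewise for $\hat R'$ with $S'$. In particular, $\hat R$ is symmetric and non-increasing in the $U_j$.

Fix $z$. Let $U_*$ be the median of $U_1,\dots,U_m$, whose distribution function is $g$, and put $\chi(v)=\mathbb P(\hat R>z\mid U_*=v)$. Given $U_*=v$, these $m$ variables are, up to order,
$$
vA_1,\dots,vA_h,\quad v,\quad v+(1-v)B_1,\dots,v+(1-v)B_h,
$$
with independent uniforms $A_i,B_i$. Each is non-decreasing in $v$. Hence $\chi$ is non-increasing, and $H(t)=\int_0^t\chi(g^{-1}(y))\,dy$ is concave.

Since $S(g^{-1}(y))=\mathbb P(Z\ge y)$, we have $\mathbb E[\chi(U_*)S(U_*)]=\mathbb EH(Z)$, and similarly for $S'$ and $Z'$. Convexity and symmetry now give
$$
\begin{aligned}
\mathbb E(\hat R'-z)_+-\mathbb E(\hat R-z)_+
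&\ge\mathbb E\bigl[\mathbf 1\{\hat R>z\}(\hat R'-\hat R)\bigr]\\
&=\mathbb E\bigl[\chi(U_*)\,(S'-S)(U_*)\bigr]\\
&=\mathbb EH(Z')-\mathbb EH(Z)\ \ge\ 0 .
\end{aligned}
$$
The means of $\hat R$ and $\hat R'$ agree, which proves the comparison. Taking $Z'\equiv R$ gives (1). ∎

### Proof of Theorem 2

Let $\psi(u)$ and $\psi'(u)$ be the confirmation probabilities, given $u(X)=u$, of two rules with equal risk. Suppose that $\psi'-\psi$ is non-negative below some $u_0$ and non-positive above it. For $z>0$, the function $w(u)=(1-z/g(u))_+$, with $w(0)=0$, is non-decreasing. Equality of the risks gives
$$
\mathbb E(Z'-z)_+-\mathbb E(Z-z)_+=\mathbb E\bigl[(\psi'-\psi)\,g\,(w-w(u_0))\bigr]\le0 .
$$
Thus $Z'\le_{\rm cx}Z$, and Theorem 1 applies.

The sign condition holds when $\psi'$ is the ideal rule. It also holds in (ii), because $(\tau_{\sigma'}-\eta(u))/\sigma'-(\tau_\sigma-\eta(u))/\sigma$ decreases in $u$ when $\sigma'<\sigma$. ∎

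### Proof of Lemma 1

If $R\ge\alpha$, the confirmed videos with $u(x)\ge u_\alpha$ have positive mass. Draw one of them independently of the pool. On the certification event its count is almost surely at most $k$, and this has probability at most $\mathbb P(\mathrm{Bin}(J,u_\alpha)\le k)$. Identical videos with share $u_\alpha$ attain that probability. ∎

### Proof of Theorem 3(i)

*Lower bound.* Take identical, confirmed videos with share $u_r$ or $u_\alpha$. The certifier sees $J$ coin tosses. Stein's lemma states that, with one error probability fixed in $(0,1)$, the smallest other error probability is $\exp\{-(1+o(1))J\,\mathrm{kl}(u_r\|u_\alpha)\}$. This gives the lower bound.

*Upper bound.* Fix $0<\epsilon<\mathrm{kl}(u_r\|u_\alpha)$ and let $\tau(a)=\max\{b:\mathrm{kl}(a\|b)\le\epsilon\}$. By joint convexity of $\mathrm{kl}$, the function $\tau$ is concave. It is also continuous and non-decreasing, with $\tau(1)=1$.

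Put $T=g\circ\tau\circ g^{-1}$, extended by 1 to the right of 1. Since $g'(a)\propto(a(1-a))^h$,
$$
T'(g(a))=\tau'(a)\Bigl(\frac{\tau(a)}a\Bigr)^h\Bigl(\frac{1-\tau(a)}{1-a}\Bigr)^h .
$$
Each factor is non-negative and non-increasing, so $T$ is concave. Also $T(r)<\alpha$. Choose $\eta>0$ with $\eta+T(r+2\eta)<\alpha$, and certify when $\hat R\le r+\eta$.

For each $x$, Chernoff's bound gives $\mathbb P(u(x)>\tau(K(x)/J))\le e^{-J\epsilon}$. By Markov's inequality, such videos have mass at most $\eta$, except with probability $e^{-J\epsilon}/\eta$. Sampling with and without replacement gives $|\hat g(k)-g(k/J)|\le m^2/J$. Outside the exceptional event, Jensen's inequality therefore gives, for all rules,
$$
R(\phi)\le\eta+\int T\bigl(\phi\,g(K/J)\bigr)\,d\mu\le\eta+T\bigl(\hat R(\phi)+m^2/J\bigr).
$$
The certifier is thus valid once $J\ge\max\{m^2/\eta,\ \epsilon^{-1}\log(1/(\eta\delta))\}$.

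For power, note that $\sup_\phi|\hat R-R|\le\int|\hat g(K)-g(u)|\,d\mu$. A U-statistic with kernel in $[0,1]$ has variance at most $m/J$, so this integral has mean at most $\sqrt{m/J}$. It exceeds $\eta$ with probability at most $1/4$ once $J\ge16m/\eta^2$. Let $\delta\to0$, and then let $\epsilon\uparrow\mathrm{kl}(u_r\|u_\alpha)$. ∎

### Two lemmas for Theorem 3(ii)

Constants in these lemmas and in the next proof are universal. For $\rho\le1/2$, put
$$
V(\rho)=s\min\{s,\log(1/\rho)\}\,\rho^{-1/s}.
$$
For $W\sim\mathrm{Bin}(m,u)$, define
$$
\kappa(u)=\frac{ug'(u)}{g(u)}=s\,\mathbb P(W=s\mid W\ge s).
$$
The function $\kappa$ is non-increasing, by the monotone likelihood ratio of the binomial family. On $(0,1/2]$ it is at least $\kappa(1/2)=g'(1/2)\ge1$.

**Lemma A.1.** *If $g(u)=\rho\le1/2$, then $u\asymp\rho^{1/s}$ and $\kappa(u)^2\asymp s\min\{s,\log(1/\rho)\}$. Hence $\kappa(u)^2/u\asymp V(\rho)$.*

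*Proof.* The first claim follows from $u^s\le g(u)\le\binom ms u^s\le(4u)^s$.

Put $y=4u(1-u)$. Substitution in the beta integral for $g$ gives $2\rho=\mathbb P(B\le y)$ with $B\sim\mathrm{Beta}(s,1/2)$. Differentiating this identity gives
$$
\kappa(u)=\frac{s}{(1-u)\,\mathbb E(1-yT)^{-1/2}},\qquad T\sim\mathrm{Beta}(s,1).
$$
By Jensen's inequality, the expectation is at least $(1-y+1/s)^{-1/2}$. It is at most $(1-y)^{-1/2}$, and also at most $\mathbb E(1-T)^{-1/2}=4^s/\binom{2s}s\le2\sqrt s$. Hence $\kappa(u)^2\asymp s^2(1-y+1/s)$.

Let $B'\sim\mathrm{Beta}(s+1/2,1/2)$ be independent of $B$. Then $BB'\sim\mathrm{Beta}(s,1)$, and $B'$ is stochastically larger than $B$. It follows that
$$
2\rho\le\mathbb P(BB'\le y)=y^s,\qquad y^{2s}=\mathbb P(BB'\le y^2)\le4\rho .
$$
So $\log(1/\rho)\asymp1+s\log(1/y)$, and therefore $1-y+1/s\asymp\min\{1,\log(1/\rho)/s\}$. ∎

**Lemma A.2.** *Let $\rho\le1/2$, $q\ge1$ and $0<\epsilon\le1$. If $J\ge CV(\rho)q/\epsilon^2$, then for every population and every fixed rule,*
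$$
\|\hat R-R\|_q\le2\epsilon\max(R,\rho).
$$

*Proof.* For large $C$ the hypothesis implies $J\ge m$.

*Reduction.* It suffices to prove $\|\hat g(K)-\rho\|_q\le\epsilon\rho$ for $K\sim\mathrm{Bin}(J,u)$ with $u=g^{-1}(\rho)$. If $R\ge\rho$, keep each confirmation independently with probability $\rho/R$ and apply (1). If $R<\rho$, mix in confirmed videos that everyone rejects, with weight $(\rho-R)/(1-R)\le1/2$, and apply (1).

*The slope of $\hat g$.* Let $W$ count the rejections among the first $m$ raters, and $K$ those among all $J$. For $k\ge s$,
$$
\hat\kappa(k):=\frac{k(\hat g(k)-\hat g(k-1))}{\hat g(k)}=s\,\mathbb P(W=s\mid W\ge s,\,K=k).
$$
This is non-increasing in $k$, by the monotone likelihood ratio of the hypergeometric family. At any share $v\le1/2$, the tower property gives $\kappa(v)=\mathbb E[\hat\kappa(K)\mid W\ge s]$.

Given $W\ge s$, the variable $W-mv$ is positive. Its conditional mean is $(1-v)\kappa(v)$, so it is at most $2\kappa(v)$ with conditional probability at least $1/2$. Independently, $K-W\le(J-m)v+1$ with probability at least $1/2$. Thus $K\le Jv+3\kappa(v)$ with conditional probability at least $1/4$, and so
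$$
\hat\kappa(k)\le4\kappa(v)\qquad\text{for }k\ge Jv+3\kappa(v). \tag{3}
$$

*Concentration.* Take $v=g^{-1}(\rho/2)$, $A=\kappa(v)\ge1$ and $N=Ju$. By Lemma A.1, we can choose $C$ so that $N\ge720^2A^2q/\epsilon^2$. Since $\log2\le A\log(u/v)$, we have $v\le u(1-1/(2A))$. Hence (3) applies to every $k\ge N(1-1/(4A))$. For these $k$ it gives $\hat\kappa(k)/k\le6A/N\le1/2$, and therefore
$$
\log\hat g(k)-\log\hat g(k-1)\le12A/N .
$$

Put $D=\hat g(K)/\hat g(\lceil N\rceil)$ and $Y=12A\,|K-\lceil N\rceil|/N$. The slope bound gives $|D-1|\le e^Y-1$ when $K\ge N(1-1/(4A))$. For smaller $K$ the same inequality holds because $Y\ge3$ and $0\le D\le1$.

Let $a=60q/\epsilon$ and $t=12Aa/N$, so that $t\le1$ and $Nt^2\le q$. The binomial bound $\mathbb Ee^{\pm t(K-N)}\le e^{Nt^2}$ yields $\mathbb Ee^{aY}\le2e^{1+q}\le e^{3q}$. Also,
$$
(e^Y-1)^q\le Y^qe^{qY}\le\Bigl(\frac{2q}{ea}\Bigr)^qe^{aY}.
$$
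Hence $\|D-1\|_q\le2e^2q/a\le\epsilon/4$. Finally, $\hat g(K)/\rho=D/\mathbb ED$, and $\|D/\mathbb ED-1\|_q\le(\epsilon/2)/(3/4)\le\epsilon$. ∎

### Proof of Theorem 3(ii)

Put $\ell=\log(1/\delta)$, and note that $V(\alpha)=sM\alpha^{-1/s}$.

*Upper bounds.* Certify when $\hat R\le(1-\gamma/2)\alpha$. Neither error can occur on the event
$$
|\hat R-R|\le\tfrac\gamma4\max(R,\alpha). \tag{4}
$$
For held-out raters, apply Lemma A.2 with $\rho=\alpha$, $q=\ell$ and $\epsilon=\gamma/(8e)$. By Markov's inequality, (4) has probability at least $1-\delta$ once $J\ge CV(\alpha)\ell/\gamma^2$.

For shared raters, put $\epsilon=\gamma/12$ and define
$$
\rho_x=g(u(x)),\qquad D_x=|\hat g(K(x))-\rho_x|,\qquad q_x=\log(2/\delta)+\log_+(\rho_x/\alpha).
$$
Let $\bar\rho_x$ be $\rho_x$ clipped to $[\alpha,1/2]$, and let $z=\log(\bar\rho_x/\alpha)\le\log(1/\alpha)$. Then $V(\bar\rho_x)\le V(\alpha)e^{-z/s}$ and $ze^{-z/s}\le M$. Hence $V(\bar\rho_x)q_x\le CV(\alpha)(M+\ell)$.

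Suppose that $J\ge C'V(\alpha)(M+\ell)/\gamma^2$. Lemma A.2, applied to the single video $x$, gives
$$
\|D_x\|_{q_x}\le(\epsilon/e)\max(\rho_x,\alpha).
$$
We split the videos into two sets.

- On $\{\rho_x\le\alpha\}$ we have $q_x=\log(2/\delta)$. By the Minkowski and Markov inequalities, the integral of $D_x$ over this set is at most $\epsilon\alpha$, except with probability $\delta/2$.
- On $\{\rho_x>\alpha\}$ we have
$$
\mathbb E(D_x-\epsilon\rho_x)_+\le\epsilon\rho_x\,\mathbb E\bigl(D_x/(\epsilon\rho_x)\bigr)^{q_x}\le\epsilon\rho_xe^{-q_x}=\epsilon\alpha\delta/2 .
$$
So the integral of $(D_x-\epsilon\rho_x)_+$ over this set is at most $\epsilon\alpha$, except with probability $\delta/2$.

Both events are defined without reference to $\phi$. Together they give $|\hat R-R|\le\epsilon R+2\epsilon\alpha$ for every rule, which implies (4).

*Lower bound for held-out raters.* Suppose that $g(u)=\rho\le1/2$ and $g(v)=e^{-t}\rho$. Since $\kappa$ is non-increasing, $t\ge\kappa(u)\log(u/v)$. By Lemma A.1,
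$$
\mathrm{kl}(v\|u)\le\frac{(u-v)^2}{u(1-u)}\le2u\log^2(u/v)\le\frac{Ct^2}{V(\rho)}. \tag{5}
$$
For identical videos with share $u_r$ or $u_\alpha$, the data-processing inequality requires $J\,\mathrm{kl}(u_r\|u_\alpha)\ge\mathrm{kl}(3/4\|\delta)\ge c\ell$. Applying (5) with $t\le2\gamma$ gives $J\ge c'V(\alpha)\ell/\gamma^2$.

*Lower bound for shared raters.* It remains to show that $J\ge cV(\alpha)M/\gamma^2$. For $M<10$ this follows from the previous bound, so assume $M\ge10$.

Put $\rho=\alpha e^{M/2}\le\sqrt\alpha$, so that $V(\rho)\ge V(\alpha)/4$. Choose shares $v_0,v_1$ with $g(v_0)=(1-\gamma)^2\rho$ and $g(v_1)=\rho$. Suppose that $J\le cV(\alpha)M/\gamma^2$. For small $c$, (5) gives $J\,\mathrm{kl}(v_0\|v_1)\le M/4$.

Let $P_i=\mathrm{Bernoulli}(v_i)^{\otimes J}$. The Bretagnolle–Huber inequality, $\sum\min(P_0,P_1)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ (Tsybakov, 2009, Lemma 2.6), gives
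$$
\tfrac12\sum\min(P_0,P_1)\ge\tfrac14e^{-M/4}\ge2e^{-M/2}\ge w:=\frac{\alpha}{\rho\sqrt{1-\gamma}} .
$$
So there is a measure $Q\le\frac12\min(P_0,P_1)$ on vote vectors with total mass $w$.

Let experts be uniform on $\{1,\dots,N\}$. A video consists of a uniform type $i\in\{0,1\}$ and $N$ independent $\mathrm{Bernoulli}(v_i)$ bits, which are the experts' votes. For large $N$, the pool has distinct members with probability at least $0.9$. On this event, let $\phi_i$ confirm only videos of type $i$, and confirm such a video with probability $2Q(\mathbf z)/P_i(\mathbf z)$ when the pool's vote vector is $\mathbf z$.

For both rules, confirmed videos have vote measure $Q$ and unconfirmed videos have vote measure $\frac12(P_0+P_1)-Q$. The certifier therefore receives identical input. By the law of large numbers, as $N\to\infty$,
$$
R(\phi_1)\to w\rho>\alpha,\qquad R(\phi_0)\to w(1-\gamma)^2\rho<r .
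$$
For large $N$, the two error probabilities thus sum to at least $0.9$. This contradicts $\delta+1/4\le1/2$. ∎

### Proof of Corollary 1

Put $L=\log(1/\alpha)$. For $j\in\{1,2\}$, we have $sM^je^{L/s}\ge cL^{j+1}$ for every $s$. The reverse inequality holds, up to a constant, at $s=\lceil L\rceil$. Apply Theorem 3(ii). ∎

### Proof of Theorem 4

*The exponent.* An admissible $y$ exists: give weight 0 to a ballot whose unanimous panel is not rejecting, and weight 1 to all others. The minimum in (2) is over finitely many linear programs that are bounded below, so it is attained.

Rescale an admissible $y$ so that some panel in $\mathcal E$ has total weight 1. Dropping that panel's heaviest ballot shows that $\theta\ge1/m$.

For $p$ in the open simplex, put $y_b=\log(\max p/p_b)$, and let $G$ be the least total weight of a panel in $\mathcal E$. Then $g(p)\ge|\mathcal B|^{-m}e^{-G}$. Every monomial of $\partial_bg$ is at most $e^{-(1-\theta)G}$. This is trivial if $G=0$, and otherwise follows from (2) applied to $y/G$. Hence $\partial_bg\le Cg^{1-\theta}$.

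The gradient of $g^\theta$ is homogeneous of degree $m\theta-1\ge0$. So $g^\theta$ is Lipschitz on $[0,4]^{\mathcal B}$, with some constant $C_0$ for the maximum norm.

*Lower bound.* Let $y$ and $(b_1,\dots,b_m)$ attain (2), and take $p_b\propto\alpha^{y_b}$. Then $g(p)\le C_1\alpha$ and $\partial_{b_1}g(p)\ge c_1\alpha^{1-\theta}$, where we may take $C_1\ge1$.

Fix a large constant $A$ and put $a=A\alpha^\theta$, which is at most $1/2$ for small $\alpha$. Let $p'$ equal $(1-a)p$ plus mass $a$ on $b_1$. The coefficients of $g$ are non-negative, so
$$
g(p')\ge a(1-a)^{m-1}\partial_{b_1}g(p)\ge2C_1\alpha
$$
when $A$ is large enough. Since $\|p'-p\|_\infty\le A\alpha^\theta$, letting $\alpha\to0$ shows that no smaller positive power of $g$ is Lipschitz.

Now take identical videos and confirm a fraction $1/(2C_1)$ of them at random. The risk is at most $\alpha/2$ under $p$ and at least $\alpha$ under $p'$. Since $p'^{\otimes J}\ge(1-a)^Jp^{\otimes J}$, any certifier satisfies $\delta\ge\frac34(1-a)^J$. Thus $J_{\rm held}\ge c\,\alpha^{-\theta}\log(1/\delta)$.

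*Upper bound.* We may assume $J\ge2m$, since otherwise (i) holds for large $C$. Fix a video with ballot law $p$ and pool counts $N_b$. For $\eta\in(0,1)$, put
$$
T=\max_b\bigl(|N_b/J-p_b|-\eta p_b\bigr)_++2m/J\le2,\qquad p_b^\pm=\bigl((1\pm\eta)p_b\pm T\bigr)_+ .
$$
The in-pool probability of the ordered panel $\mathbf b$ is
$$
\hat P(\mathbf b)=\prod_{i=1}^m\frac{(N_{b_i}-\#\{j<i:b_j=b_i\})_+}{J-i+1}.
$$
Its $i$th factor is within $2m/J$ of $N_{b_i}/J$. That factor and $p_{b_i}$ therefore both lie in $[p^-_{b_i},p^+_{b_i}]$. With $P(\mathbf b)=\prod_ip_{b_i}$, we obtain
$$
\sum_{\mathbf b\in\mathcal E}|\hat P(\mathbf b)-P(\mathbf b)|\le g(p^+)-g(p^-).
$$
By homogeneity and the Lipschitz bound,
$$
\bigl|g(p^\pm)^\theta-(1\pm\eta)^{m\theta}g(p)^\theta\bigr|\le C_0T .
$$
If $C_0T\le\eta g(p)^\theta$, then $g(p^+)-g(p^-)\le\epsilon g(p)$, provided $\eta$ is chosen small in terms of $\epsilon$ and $m$. Otherwise $g(p^+)\le CT^{1/\theta}$. In both cases the sum is at most $\epsilon g(p)+CT^{1/\theta}$.

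Bernstein's inequality gives $\mathbb P(|N_b/J-p_b|>\eta p_b+t)\le2e^{-J\eta t/3}$. Hence $\|T\|_q\le Cq/J$ for $q\ge1$, uniformly in $p$. With $\ell=\log(1/\delta)$, Minkowski's inequality gives
$$
\Bigl\|\int T^{1/\theta}\,d\mu\Bigr\|_\ell\le C(\ell/J)^{1/\theta}.
$$
By Markov's inequality, the integral exceeds $e$ times this bound with probability at most $\delta$. Multiplying the per-video bound by $\phi$ and integrating proves (i).

For the upper bound in (ii), take $\epsilon=1/10$, and take $J$ large enough that the additive term in (i) is at most $\alpha/10$. Certify when $\hat R_{\mathcal E}\le3\alpha/4$. ∎

### Proof of Proposition 1

We follow the log-concavity argument used for sums by Bentkus (2004). Randomly discarding confirmations lowers $\hat R$, so assume $R=\alpha$. Let $K\sim\mathrm{Bin}(J,u_\alpha)$ and $j_0=\lfloor(J+1)/2\rfloor$. Since $u_\alpha\le1/2$, we have $F(j_0)\ge1/2$, and so $k<j_0$.

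The increments
$$
\hat g(j)-\hat g(j-1)=\binom{j-1}h\binom{J-j}h\Big/\binom Jm
$$
are positive and non-decreasing for $s\le j\le j_0$. The binomial distribution function $F$ is log-concave. Hence the points $(\hat g(j),\log F(j))$, for $h\le j\le j_0$, form a concave polygon. Put $y=\hat g(k)$, and let $\lambda>0$ be the polygon's slope immediately to the right of $y$. Since $\hat g(j)=0$ for $j\le h$,
$$
\mathbb P(\hat g(K)\le z)\le F(k)e^{\lambda(z-y)}\qquad\text{for all }z\le\hat g(j_0).
$$
At $z=\hat g(j_0)$, the inequalities $eF(k)<1/2\le F(j_0)$ show that $t:=y+1/\lambda<\hat g(j_0)$. By (1),
$$
\mathbb P(\hat R\le y)\le\lambda\,\mathbb E(t-\hat R)_+\le\lambda\int_{-\infty}^t\mathbb P(\hat g(K)\le z)\,dz\le eF(k).
$$
For identical videos $\hat R=\hat g(K)$, and the probability is $F(k)$. ∎

### Proof of Proposition 2

Let $\Delta$ be the allowance and put $Y_x=(d(p(x))-c\hat d(x))_+$. Every rule satisfies $R_{\mathcal D}-c\hat R_{\mathcal D}\le\int Y_x\,d\mu$. If the event $A=\{\int Y_x\,d\mu>\Delta\}$ had probability at least $\delta$, then
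$$
\Delta<\int\mathbb E[Y_x\mid A]\,d\mu\le\int\mathrm{ES}_\delta(Y_x)\,d\mu\le\Delta,
$$
which is impossible. The exchanged statement has the same proof. ∎

### Proof of Corollary 2

By Remark 1, $\theta=1/s$. Apply Theorem 4(i) with $\epsilon=\gamma\pi/8$, and choose $C$ so that its additive term is at most $\epsilon\alpha$.

The overall in-pool limit gives $\hat R_{\mathcal E}(\phi)\le\alpha$, and hence $R_{\mathcal E}(\phi)\le3\alpha$. In passing from the pool to fresh panels, the numerator of any group's rate therefore changes by at most $4\epsilon\alpha$, and its denominator by at most $2\epsilon$. A group with in-pool prevalence $\hat\pi\ge\pi$ has fresh-panel rate at most
$$
\frac{\alpha\hat\pi+4\epsilon\alpha}{\hat\pi-2\epsilon}\le\alpha\,\frac{1+\gamma/2}{1-\gamma/4}\le(1+\gamma)\alpha .
$$
∎

## References

Alapatt, D., et al., 2026. The SAGES Critical View of Safety Challenge: a global benchmark for AI-assisted surgical quality assessment. Med. Image Anal., in press. arXiv:2509.17100.

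Angelopoulos, A.N., Bates, S., Candès, E.J., Jordan, M.I., Lei, L., 2025. Learn then test: calibrating predictive algorithms to achieve risk control. Ann. Appl. Stat. 19, 1641–1662.

Arcones, M.A., 1995. A Bernstein-type inequality for U-statistics and U-processes. Stat. Probab. Lett. 22, 239–247.

Bates, S., Angelopoulos, A.N., Lei, L., Malik, J., Jordan, M.I., 2021. Distribution-free, risk-controlling prediction sets. J. ACM 68, 1–34.

Bentkus, V., 2004. On Hoeffding's inequalities. Ann. Probab. 32, 1650–1673.

Blanchard, G., Fleuret, F., 2007. Occam's hammer. In: Conference on Learning Theory.

Dorfman, D.D., Berbaum, K.S., Metz, C.E., 1992. Receiver operating characteristic rating analysis: generalization to the population of readers and patients with the jackknife method. Invest. Radiol. 27, 723–731.

Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. Preprint, arXiv:2612.48663.

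Gallas, B.D., 2006. One-shot estimate of MRMC variance: AUC. Acad. Radiol. 13, 353–362.

Geva, M., Goldberg, Y., Berant, J., 2019. Are we modeling the task or the annotator? An investigation of annotator bias in natural language understanding datasets. In: EMNLP-IJCNLP.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. 58, 13–30.

Lee, J.C.H., Valiant, P., 2021. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In: ACM-SIAM Symposium on Discrete Algorithms. arXiv:1904.09228.

Lopes, M.E., 2020. Estimating a sharp convergence bound for randomized ensembles. J. Stat. Plan. Inference 204, 35–44.

McAllester, D.A., 1999. Some PAC-Bayesian theorems. Mach. Learn. 37, 355–363.

Meilijson, I., Nádas, A., 1979. Convex majorization with an application to the length of critical paths. J. Appl. Probab. 16, 671–677.

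Owen, A.B., 2007. The pigeonhole bootstrap. Ann. Appl. Stat. 1, 386–411.

Peel, T., Anthoine, S., Ralaivola, L., 2010. Empirical Bernstein inequalities for U-statistics. In: Advances in Neural Information Processing Systems 23.

Safe but not certified: the calibration cost of a risk-controlled stopping policy. Preprint, arXiv:2612.26192.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Xiang, B., Yu, X., Xu, M., 2026. When accuracy hides risk: risk-controlled confirmation of the critical view of safety under expert disagreement. arXiv:2611.23781.
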